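# Triplepath: Exact Hierarchical Clustering using a Penalty on Unfused Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

The clusterpath was introduced as a convex relaxation of a least squares problem that counts unfused pairs of points. We ask which combinatorial problem it actually solves, and find that one should count triples. With this change the global optima are nested, for all data in every dimension, and the whole tree can be computed exactly in polynomial time. Three is the smallest exponent for which nesting holds. The clusterpath with identity weights equals this tree on the line. In any dimension it gives every merge height within a factor $\sqrt{3/2}$, and this constant is sharp.

## 1. Introduction

Optimal clusterings at different resolutions seldom fit into one tree, and can seldom be computed. The $k$-means problem is NP-hard (Aloise et al., 2009), and work on hierarchies for center-based objectives accepts an approximation at each level (Dasgupta & Long, 2005; Arutyunova & Röglin, 2022). Exactly optimal hierarchies are known when the cost of a cluster is submodular (Narayanan, 1991; Nagano et al., 2010), but the sum of squares is not. The main contribution of this article is a sum-of-squares criterion whose optima are always nested and can be found in polynomial time.

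Convex clustering takes another route to a tree (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). With identity weights its path has no splits (Chiquet et al., 2017), and its clusters lie in disjoint balls (Nguyen & Mamitsuka, 2021; Dunlap & Mourrat, 2024). It has been compared with single linkage and $k$-means (Tan & Witten, 2015), and on the line it has equivalent merging and splitting descriptions (Radchenko & Mukherjee, 2017). To our knowledge, no combinatorial objective has been shown to have optima that this path tracks on all data.

### 1.1. Motivation by counting triples

Hocking et al. (2011) approximate a data matrix $X\in\mathbb R^{n\times p}$ by a matrix $\alpha$ with few pairs of unequal rows. They relax the count to a sum of norms. With identity weights and the Euclidean norm, this gives the clusterpath problem

$$\min_\alpha\ \tfrac12\|\alpha-X\|_F^2+\lambda\,\Omega_2(\alpha),\qquad \Omega_2(\alpha)=\sum_{i<j}\|\alpha_i-\alpha_j\|.\tag{1}$$

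Let $\mathcal C_\lambda$ be the partition of $\{1,\dots,n\}$ given by the equal rows of the solution. Throughout, $\lambda>0$.

Now let $N_r(\alpha)$ count the ordered $r$-tuples of indices whose rows are not all equal, and consider

$$\min_\alpha\ \|\alpha-X\|_F^2+\frac{\lambda^2}{r}N_r(\alpha).$$

The case $r=2$ is the penalized form of their starting problem. Since $N_r=n^r-\sum_C|C|^r$, where $C$ runs over the clusters, the problem amounts to minimizing over partitions $P$

$$J(P)=\sum_{C\in P}\varphi(C),\qquad \varphi(C)=W(C)-h(|C|),\qquad h(x)=\frac{\lambda^2x^r}{r}.\tag{2}$$

Here $\bar X_C$ is the mean of $C$ and $W(C)=\sum_{i\in C}\|X_i-\bar X_C\|^2$.

Problem (2) makes sense for every real $r>1$. It is a penalized form of quantization with a Rényi entropy constraint, where order 3 is a known threshold for the high-rate asymptotics of scalar quantizers (Kreitmeier & Linder, 2011).

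Write $P\preceq Q$ when $P$ refines $Q$. We prove the following.

- The optima of (2) are nested in $\lambda$ for all data if and only if $r\ge3$ (Theorems 1 and 2).
- For $r=3$ the coarsest optima $\mathcal P_\lambda$, which we call the *triplepath*, can be computed in time polynomial in the input size, with $p$ unrestricted (Theorem 3).
- We have $\mathcal P_\lambda\preceq\mathcal C_\lambda\preceq\mathcal P_{c_n\lambda}$ with the sharp constant $c_n=\sqrt{3n/(2n+2)}$ (Theorem 4).
- A convex penalty within a factor $c_n$ of $\Omega_2$ produces the triplepath exactly (Theorem 5).

### 1.2. The geometry of solid sets

Let $Q=\{C_1,\dots,C_k\}$ partition a set $C$, with $m_j=|C_j|$ and $M=|C|$. The usual variance decomposition is

$$B(Q):=W(C)-\sum_jW(C_j)=\sum_jm_j\|\bar X_{C_j}-\bar X_C\|^2=\frac1M\sum_{j<l}m_jm_l\|\bar X_{C_j}-\bar X_{C_l}\|^2.\tag{3}$$

Call a nonempty set $C$ *solid* at $\lambda$ if no partition of $C$ costs less than $C$ itself:

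$$B(Q)\le\frac{\lambda^2}{r}\Big(M^r-\sum_jm_j^r\Big)\quad\text{for every partition $Q$ of $C$.}\tag{4}$$

This depends only on the points of $C$. Every block of an optimal partition is solid.

For $r=3$, picture $C$ as the ball with center $\bar X_C$ and radius $\lambda|C|$, as in the results on convex clustering cited above. The ball of a solid set contains the balls of all its subsets. We show that this containment is enough for the submodular inequality, so the uncrossing method used for submodular costs becomes available.

Section 2 proves nesting and gives the algorithm. Section 3 treats convex relaxations, and Section 4 gives examples and consequences.

## 2. Optimization

### 2.1. The optimal path for $r\ge3$ has no splits

Fix $r\ge3$ and let $\kappa(x)=\lambda x^{(r-3)/2}$. Then $\kappa$ is nondecreasing and $h'(x)=\kappa(x)^2x^2$. For nonempty sets, write $I\sqsubseteq A$ if $I\subseteq A$ and

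$$\|\bar X_I-\bar X_A\|\le\kappa(|A|)\,(|A|-|I|).$$

This relation is transitive, by the triangle inequality and the monotonicity of $\kappa$. We need three lemmas.

**Lemma 1.** *If $A$ is solid, then $I\sqsubseteq A$ for every nonempty $I\subseteq A$.*

*Proof.* We first show that $g(x)=rx(1-x)-1+x^r+(1-x)^r$ is nonnegative on $[0,1]$. On $(0,\frac12]$ we have

$$g'''(x)=r(r-1)(r-2)\big(x^{r-3}-(1-x)^{r-3}\big)\le0.$$

So $g'$ is concave on $[0,\frac12]$. It vanishes at both ends, and is therefore nonnegative there. The claim follows from $g(0)=0$ and $g(x)=g(1-x)$.

Now let $m=|I|<a=|A|$ and $x=m/a$. Applying (4) to $\{I,A\setminus I\}$ gives

$$\frac{ma}{a-m}\|\bar X_I-\bar X_A\|^2\le\frac{\lambda^2a^r}{r}\big(1-x^r-(1-x)^r\big)\le\lambda^2a^{r-2}m(a-m),$$

which rearranges to $I\sqsubseteq A$. □

**Lemma 2.** *Suppose $I=A\cap D$ is nonempty, $I\sqsubseteq A$ and $I\sqsubseteq D$. Then $A\sqsubseteq A\cup D$, and*

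$$\varphi(A\cup D)+\varphi(I)\le\varphi(A)+\varphi(D).$$

*Proof.* Let $I$, $A$, $D$, $A\cup D$ have sizes $m$, $a=m+s$, $b=m+t$, $u=m+s+t$. Translate so that $\bar X_I=0$. Put $y=\bar X_A$, $z=\bar X_D$ and $\kappa_0=\kappa(\max(a,b))$. Then $\|y\|\le\kappa_0s$, $\|z\|\le\kappa_0t$ and $\bar X_{A\cup D}=(ay+bz)/u$. Therefore

$$\|\bar X_{A\cup D}-y\|=\frac{\|bz-ty\|}{u}\le\frac{\kappa_0t(b+s)}{u}=\kappa_0t\le\kappa(u)\,t,$$

which is the first claim.

Next, $W(C)=\sum_{i\in C}\|X_i\|^2-|C|\,\|\bar X_C\|^2$ gives

$$\begin{aligned}W(A\cup D)+W(I)-W(A)-W(D)&=\frac{at\|y\|^2+bs\|z\|^2-2ab\langle y,z\rangle}{u}\\&\le\kappa_0^2\,st\,\frac{as+bt+2ab}{u}=\kappa_0^2\,st\,(a+b).\end{aligned}$$

The second claim is symmetric in $A$ and $D$, so assume $a\ge b$. For $0\le x\le t$ we have $m+x\le a\le a+x$, and hence $\kappa(m+x)\le\kappa_0\le\kappa(a+x)$. Thus

$$\begin{aligned}h(u)+h(m)-h(a)-h(b)&=\int_0^t\big(h'(a+x)-h'(m+x)\big)\,dx\\&\ge\kappa_0^2\int_0^t\big((a+x)^2-(m+x)^2\big)\,dx=\kappa_0^2\,st\,(a+b).\end{aligned}$$

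Subtracting the two estimates proves the lemma. □

**Lemma 3.** *Let $P$ be optimal and $A$ solid. Let $D_1,\dots,D_k$ be the blocks of $P$ that meet $A$, and put $A_j=A\cap D_j$. Then*

$$\varphi(D_1\cup\dots\cup D_k)=\sum_j\varphi(D_j)\qquad\text{and}\qquad\varphi(A)=\sum_j\varphi(A_j).$$

*Proof.* Set $U_0=A$ and $U_j=U_{j-1}\cup D_j$, so that $U_{j-1}\cap D_j=A_j$. Suppose $A\sqsubseteq U_{j-1}$, as is true for $j=1$. Lemma 1 gives $A_j\sqsubseteq A\sqsubseteq U_{j-1}$ and $A_j\sqsubseteq D_j$. Lemma 2 then gives $U_{j-1}\sqsubseteq U_j$, which continues the induction, and

$$\varphi(U_j)-\varphi(U_{j-1})\le\varphi(D_j)-\varphi(A_j).$$

Summing over $j$ yields the middle inequality in

$$0\le\varphi(U_k)-\sum_j\varphi(D_j)\le\varphi(A)-\sum_j\varphi(A_j)\le0.$$

The first inequality holds because $P$ is optimal and $U_k=\bigcup_jD_j$. The last holds because $A$ is solid. □

**Theorem 1.** *Let $r\ge3$ and $X\in\mathbb R^{n\times p}$.*

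*(a) The maximal solid sets form an optimal partition $\mathcal P_\lambda$, and every optimal partition refines it.*

*(b) If $\lambda<\lambda'$, every optimal partition at $\lambda$ refines every optimal partition at $\lambda'$.*

*(c) The coarsest common refinement of two optimal partitions at $\lambda$ is optimal.*

*Proof.* (a) Take an optimal $P$ with as few blocks as possible. If a solid set met several blocks, Lemma 3 would let us merge them at no cost. So every solid set lies in one block. The blocks are themselves solid, so they are exactly the maximal solid sets. Any other optimal partition has solid blocks and therefore refines $P$.

(b) Let $A$ be solid at $\lambda$. At $\lambda'$, inequality (4) holds strictly for every partition of $A$ into two or more parts. The second equality of Lemma 3, applied at $\lambda'$, forces $k=1$.

(c) Sum the second equality of Lemma 3 over the blocks $A$ of the other optimal partition. □

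### 2.2. Every smaller exponent allows splits

The pair count already fails on the four points $-4,-4,0,3$. At $\lambda^2=5$ its optimum is $\{-4,-4\},\{0,3\}$, and at $\lambda^2=7$ it is $\{-4,-4,0\},\{3\}$. This behavior persists up to $r=3$.

**Theorem 2.** *For every $1<r<3$ there are data on the line and two values of $\lambda$ with unique optimal partitions, neither of which refines the other.*

*Proof.* An optimal partition never separates equal points. To see this, suppose $X_i=X_j$ lie in different blocks $D,D'$, and give them weights $1-t$ and $1+t$, with $t\in[-1,1]$. Each weighted sum of squares is a minimum, over centers, of affine functions of $t$, so it is concave. The term $-h(|D|-t)-h(|D'|+t)$ is strictly concave. Hence one of $t=\pm1$ has strictly lower cost, and these values correspond to moving one point to the other block.

Place groups $E,F,G$ of $N+1,N,N$ points at $-d,0,1$, and put $\lambda^2=r\mu N^{1-r}$. As $N\to\infty$ and $d\to1$, the five possible optima have these limiting costs.

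| Partition | Limit of $J/N$ |
|---|---|
| $E,F,G$ | $-3\mu$ |
| $EF,G$ or $E,FG$ | $\frac12-(2^r+1)\mu$ |
| $EG,F$ | $2-(2^r+1)\mu$ |
| $EFG$ | $2-3^r\mu$ |

The second row is strictly smallest when

$$\frac1{2^r-2}<2\mu<\frac3{3^r-2^r-1}.$$

Such a $\mu$ exists if $(3/2)^r-4+5\cdot2^{-r}<0$. This function of $r$ is strictly convex and vanishes at 1 and 3, so it is negative between them.

Fix such a $\mu$, and choose $d=d_N>0$ to make the two partitions in the second row tie:

$$\frac{N+1}{2N+1}d^2-\mu\big((2+\tfrac1N)^r+1\big)=\frac12-\mu\big((1+\tfrac1N)^r+2^r\big).$$

Then $d_N\to1$, so for large $N$ these are the only optima. The coefficients of $\mu$ on the two sides differ, by strict convexity of $x^r$. With the data fixed, one partition is therefore the unique optimum just below $\mu$, and the other just above. □

### 2.3. A polynomial-time algorithm for the triplepath

From now on $r=3$. We locate the mean of an optimal cluster by repeatedly halving the error of a guess. This works because few points lie near the boundary of the cluster's ball.

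**Lemma 4.** *Let $C\in\mathcal P_\lambda$ have size $m$ and mean $c$. Then $C=\{i:\|X_i-c\|\le\lambda m\}$. For $0\le\delta\le2m$, at most $7\delta$ indices satisfy $\big|\,\|X_i-c\|-\lambda m\,\big|\le\lambda\delta$.*

*Proof.* Let $R\subseteq C$ have size $k\ge1$, and take $W(\emptyset)=\varphi(\emptyset)=0$. Splitting $R$ off as singletons, whose costs are negative, shows that $\varphi(C)\le\varphi(C\setminus R)$. Hence

$$\sum_{i\in R}\|X_i-c\|^2\le W(C)-W(C\setminus R)\le\lambda^2k\big(m^2-mk+\tfrac{k^2}3\big)\le\lambda^2k\big(m-\tfrac k3\big)^2.\tag{5}$$

Now let $R$ be disjoint from $C$, of size $k\ge1$. The set $C$ is still a maximal solid set within $C\cup R$. By Theorem 1 it is a block of an optimal partition of $C\cup R$, whose other blocks cost at least $-\lambda^2k^3/3$ in total. Thus

$$\varphi(C)-\frac{\lambda^2k^3}3\le\varphi(C\cup R)\le W(C)+\sum_{i\in R}\|X_i-c\|^2-\frac{\lambda^2(m+k)^3}3,$$

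which simplifies to

$$\sum_{i\in R}\|X_i-c\|^2\ge\lambda^2km(m+k).\tag{6}$$

The cases $k=1$ of (5) and (6) prove the first claim. For the second, take $R$ to be the points of the shell that belong to $C$. Then (5) gives $k\le3\delta$. For the remaining points of the shell, (6) gives $m(m+k)\le(m+\delta)^2$, so $k\le2\delta+\delta^2/m\le4\delta$. □

The next lemma handles the undecided points. Its proof is an energy-decrement argument of the kind used by Frieze & Kannan (1999).

**Lemma 5.** *Fix a rational $\eta\in(0,1)$. Given $v_1,\dots,v_N\in\mathbb Q^p$ of norm at most $L$, with $L^2$ rational, one can compute in polynomial time a list of rational vectors such that every subset sum of the $v_j$ is within $\eta NL$ of the list. The length of the list is bounded in terms of $\eta$ alone.*

*Proof.* Let $\epsilon=\eta/2$. Start with the subspace $E=\{0\}$, and let $v_j'$ denote the component of $v_j$ orthogonal to the current $E$. While some $j$ satisfies $\sum_i\langle v_i',v_j'\rangle^2>\epsilon^4NL^4$, add $v_j'$ to $E$. Each step lowers $\sum_i\|v_i'\|^2$ by more than $\epsilon^4NL^2$, so there are at most $\epsilon^{-4}$ steps. At the end, for every subset $R$,

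$$\Big\|\sum_{j\in R}v_j'\Big\|^2\le\sum_{i,j}|\langle v_i',v_j'\rangle|\le N\Big(\sum_{i,j}\langle v_i',v_j'\rangle^2\Big)^{1/2}\le(\epsilon NL)^2.$$

The added vectors form an orthogonal basis of $E$. Rescale them by powers of 2 to lengths between $\epsilon^3NL/2$ and $\epsilon^3NL$. List their integer combinations with coefficients at most $2\epsilon^{-3}+1$ in absolute value. The component of a subset sum in $E$ has norm at most $NL$. Rounding its coefficients gives a listed vector within $\sqrt{\dim E}\,\epsilon^3NL\le\epsilon NL$ of that component. □

Algorithm 1 inserts the points one at a time. In Algorithm 2, ROUND rounds to a dyadic grid with mesh of order $\lambda e/p$, moving its argument by at most $\lambda e/4$.

**Algorithm 1** SOLVE-TRIPLES

> **Input:** data $X$, parameter $\lambda$
> $P\leftarrow\emptyset$
> **for** $i=1,\dots,n$ **do**
> &emsp; $\mathcal L\leftarrow\bigcup_{m=1}^i$ CANDIDATES$(m,X_i,m)$, using only the points $1,\dots,i$
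> &emsp; keep the sets $K\in\mathcal L$ that are unions of $\{i\}$ and zero or more blocks of $P$
> &emsp; for each, form the partition consisting of $K$ and the other blocks of $P$
> &emsp; $P\leftarrow$ the cheapest of these, with ties broken by fewest blocks
> **end for**
> **return** $P$

**Algorithm 2** CANDIDATES

> **Input:** size $m$, guessed mean $y$, error bound $e$
> $K\leftarrow\{j:\|X_j-y\|<\lambda(m-e)\}$
> **if** $e<1/14$ **then return** $\{K\}$
> $F\leftarrow\{j:\lambda(m-e)\le\|X_j-y\|\le\lambda(m+e)\}$
> $v_j\leftarrow(X_j-y)/m$ for $j\in K\cup F$
> $Z\leftarrow$ the list of Lemma 5 for $(v_j)_{j\in F}$, with $L=2\lambda$ and $\eta=1/112$
> **return** $\bigcup_{z\in Z}$ CANDIDATES$\big(m,\ \mathrm{ROUND}(y+\sum_{j\in K}v_j+z),\ e/2\big)$

**Theorem 3.** *For rational $X$ and $\lambda^2$, Algorithm 1 computes $\mathcal P_\lambda$ in time polynomial in the input size. The entire triplepath, with its exact breakpoints in $\lambda^2$, can also be computed in polynomial time.*

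*Proof.* Suppose $P$ consists of the maximal solid subsets of $\{1,\dots,i-1\}$. Let $C$ be the maximal solid subset of $\{1,\dots,i\}$ that contains $i$. The old blocks remain solid, so by Theorem 1(a) the set $C$ is a union of $\{i\}$ and old blocks, and the remaining blocks are unchanged. This new partition is the unique optimum with the fewest blocks. It therefore suffices to show that $C\in\mathcal L$.

Let $m=|C|$ and $c=\bar X_C$. Call an invocation of CANDIDATES with this $m$ *accurate* if $\|y-c\|\le\lambda e$. The first one is accurate by Lemma 4. In any accurate invocation, Lemma 4 with $\delta=2e$ gives

$$K\subseteq C\subseteq K\cup F,\qquad |F|\le14e.$$

If $e<1/14$, then $F$ is empty and $K=C$ is returned. Otherwise we use

$$c=y+\sum_{j\in K}v_j+\sum_{j\in F\cap C}v_j.$$

Some $z\in Z$ is within $\frac1{112}\cdot14e\cdot2\lambda=\lambda e/4$ of the last sum. After rounding the error is at most $\lambda e/2$, so one recursive invocation is accurate. Hence $C\in\mathcal L$.

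The recursion has depth $O(\log n)$, and its branching is bounded by an absolute constant. It therefore makes $n^{O(1)}$ invocations. Distances are compared through their squares, which are rational. Each step moves $y$ by $O(\lambda n)$ and rounds it, so all numbers have polynomial size.

Finally, the optimal value is a concave piecewise linear function of $\lambda^2$, with at most $n$ pieces by Theorem 1(b). Its first piece groups only equal points, and its last has a single block. Following Eisner & Severance (1976), solve at the intersection of two known lines, and recurse on both sides if the optimum lies strictly below them. This finds all pieces in $O(n)$ calls, each at a rational $\lambda^2$ of polynomial size. □

The exponent in this proof is very large, and we do not propose the algorithm for practical use. What matters is that the exponent depends on neither the dimension nor the number of clusters.

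## 3. The clusterpath: a sharp convex relaxation of the triple count

For a partition $Q$ as in (3), put

$$T(Q)=\frac13\Big(M^3-\sum_jm_j^3\Big)=\sum_{j<l}m_jm_l(m_j+m_l)+2\sum_{i<j<l}m_im_jm_l.\tag{7}$$

A set is solid exactly when $B(Q)\le\lambda^2T(Q)$ for all its partitions.

### 3.1. Comparing the two trees

Following the terminology of Dunlap & Mourrat (2024), call $C$ *cohesive* at $\lambda$ if there are vectors $z_{ij}=-z_{ji}$ of norm at most 1 with

$$X_i-\bar X_C=\lambda\sum_{j\in C\setminus\{i\}}z_{ij}\qquad(i\in C).\tag{8}$$

We use the following result of Chiquet et al. (2017), stated as Theorem 1 in Jiang et al. (2020): *every block of $\mathcal C_\lambda$ is cohesive at $\lambda$, and every set that is cohesive at $\lambda$ lies in a block of $\mathcal C_\lambda$.*

**Lemma 6.** *A set that is solid at $\lambda$ is cohesive at $\lambda$. A set $C$ of size $M$ that is cohesive at $\lambda$ is solid at $c_M\lambda$. It also satisfies $B(Q)\le\lambda^2T(Q)$ whenever $p=1$ or $Q$ has two blocks.*

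*Proof.* For antisymmetric vectors $z_{jl}$ indexed by the blocks of $Q$, expanding the squares gives

$$G:=\sum_jm_j\Big\|\sum_{l\ne j}m_lz_{jl}\Big\|^2=\sum_{j<l}m_jm_l(m_j+m_l)\|z_{jl}\|^2+2\sum_{i<j<l}m_im_jm_l\,\tau_{ijl},\tag{9}$$

where $\tau_{ijl}=\langle z_{ij},z_{il}\rangle+\langle z_{ji},z_{jl}\rangle+\langle z_{li},z_{lj}\rangle$. We compare (9) with (7).

Let $C$ be solid, translate so that $\bar X_C=0$, and solve (1) on $C$ alone. Suppose the resulting partition $Q$ has at least two blocks, with distinct values $\alpha_j$. Summing the optimality conditions over each block gives

$$\bar X_{C_j}=\alpha_j+\lambda\sum_{l\ne j}m_lz_{jl},\qquad z_{jl}=\frac{\alpha_j-\alpha_l}{\|\alpha_j-\alpha_l\|}.$$

Here $\tau_{ijl}$ is the sum of the cosines of the angles $\theta_1,\theta_2,\theta_3$ of a possibly flat triangle. That sum equals $1+4\prod_s\sin(\theta_s/2)\ge1$, so $G\ge T(Q)$. Consequently

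$$B(Q)=\sum_jm_j\|\alpha_j\|^2+2\lambda\sum_{j<l}m_jm_l\|\alpha_j-\alpha_l\|+\lambda^2G>\lambda^2T(Q).$$

This contradicts solidity. So $C$ is a single cluster, and is cohesive.

Conversely, let $C$ be cohesive and let $Q$ be any partition of it. Define $z_{jl}$ as the average of the vectors in (8) over $C_j\times C_l$. Then $\|z_{jl}\|\le1$ and $\bar X_{C_j}-\bar X_C=\lambda\sum_{l\ne j}m_lz_{jl}$, so $B(Q)=\lambda^2G$. Moreover,

$$2\tau_{ijl}=\|z_{ij}\|^2+\|z_{jl}\|^2+\|z_{li}\|^2-\|z_{ij}+z_{jl}+z_{li}\|^2\le3.$$

Inserting this in (9) gives

$$G\le M\sum_{j<l}m_jm_l=\frac M2\sum_jm_j(M-m_j).$$

On the other hand,

$$T(Q)=\frac13\sum_jm_j(M-m_j)(M+m_j)\ge\frac{M+1}3\sum_jm_j(M-m_j).$$

Hence $G\le c_M^2T(Q)$, and $C$ is solid at $c_M\lambda$.

If $Q$ has two blocks, there are no triple terms. If $p=1$, then $\tau_{ijl}$ is affine in each of its three arguments and equals $1$ or $-3$ at the corners of $[-1,1]^3$, so $\tau_{ijl}\le1$. In both cases $G\le T(Q)$. □

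**Theorem 4.** *For all $X\in\mathbb R^{n\times p}$ and $\lambda>0$,*

$$\mathcal P_\lambda\preceq\mathcal C_\lambda\preceq\mathcal P_{c_n\lambda},\qquad c_n=\sqrt{\frac{3n}{2n+2}}<\sqrt{\frac32}.$$

*If $p=1$, or if every fusion on the clusterpath joins exactly two clusters, then $\mathcal C_\lambda=\mathcal P_\lambda$ for all $\lambda$.*

*Proof.* Blocks of $\mathcal P_\lambda$ are solid, hence cohesive, and so lie in blocks of $\mathcal C_\lambda$. Blocks of $\mathcal C_\lambda$ are cohesive, hence solid at $c_n\lambda$ because $c_M$ increases with $M$. When $p=1$ they are already solid at $\lambda$.

In the binary case, we show by induction on size that each $C\in\mathcal C_\lambda$ is solid at $\lambda$. A group of equal points is solid. Any other cluster is a union of two earlier clusters $A,D$, which are solid at $\lambda$ by induction and (4). By Theorem 1(a) applied to $C$ alone, one of $\{C\}$ and $\{A,D\}$ is optimal. By Lemma 6, $\{C\}$ costs no more than $\{A,D\}$, so $C$ is solid. □

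### 3.2. An exact convex formulation

The remaining gap can be closed by changing the penalty. The construction parallels that of Obozinski & Bach (2012) for penalties on supports. Let $\Pi_Q$ replace each row of a matrix by the mean of its block in $Q$. Define

$$\mathcal K=\Big\{Y:\ \sum_iY_i=0,\ \ \|\Pi_QY\|_F^2\le T(Q)\text{ for all }Q\Big\},\qquad\Omega_*(\alpha)=\max_{Y\in\mathcal K}\langle Y,\alpha\rangle,$$

where $Q$ runs over partitions of $\{1,\dots,n\}$ with at least two blocks.

**Theorem 5.** *We have $\Omega_*\le\Omega_2\le c_n\Omega_*$. For all $X$ and $\lambda$, the clusters of the minimizer of $\frac12\|\alpha-X\|_F^2+\lambda\Omega_*(\alpha)$ are exactly the blocks of $\mathcal P_\lambda$.*

*Proof.* The set $\mathcal K$ consists of the centered data for which $\{1,\dots,n\}$ is solid at 1. The penalty $\Omega_2$ is the support function of the set of centered data for which it is cohesive at 1. The inequalities therefore follow from Lemma 6.

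We may assume $X$ is centered. By Moreau's decomposition, the minimizer is $\alpha=X-Y$, where $Y$ is the projection of $X$ onto $\lambda\mathcal K$. The origin is strictly feasible among centered matrices, so the optimality conditions give

$$\alpha=\sum_{Q\in\mathcal Q}\theta_Q\Pi_QY,\qquad\theta_Q>0,$$

for a family $\mathcal Q$ of active constraints. For the data $Y$ the one-block partition is optimal, and each $Q\in\mathcal Q$ ties with it. By Theorem 1(c), their coarsest common refinement $R$ is optimal for $Y$. If $\mathcal Q$ is empty, $R$ is the one-block partition.

On each block of $R$ the matrix $\alpha$ is constant, so $X$ is a translate of $Y$ there. These blocks are thus solid for $X$, and $R\preceq\mathcal P_\lambda$.

Take distinct blocks $I,I'$ of $R$. At least one $Q\in\mathcal Q$ puts them in distinct blocks $D,D'$. For any such $Q$, merging $D$ and $D'$ cannot lower the cost for $Y$, so

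$$\|\bar Y_D-\bar Y_{D'}\|\ge\lambda(|D|+|D'|).$$

Lemma 1 gives $\|\bar Y_I-\bar Y_D\|<\lambda|D|$ and $\|\bar Y_{I'}-\bar Y_{D'}\|<\lambda|D'|$. Hence $\langle\bar Y_I-\bar Y_{I'},\bar Y_D-\bar Y_{D'}\rangle>0$. Summing with the weights $\theta_Q$ yields

$$\langle\bar Y_I-\bar Y_{I'},\alpha_I-\alpha_{I'}\rangle>0.$$

In particular $\alpha_I\ne\alpha_{I'}$, so $R$ is the partition defined by $\alpha$. It also follows that $\|\bar X_I-\bar X_{I'}\|>\|\bar Y_I-\bar Y_{I'}\|$. Merging two or more blocks of $R$ does not lower the cost for $Y$, so by (3) it strictly raises the cost for $X$. No such union is solid for $X$, and therefore $R=\mathcal P_\lambda$. □

## 4. Results

### 4.1. Sharpness on the regular simplex

Take $n\ge2$ points at mutual distance 1. The partition $\mathcal P_\lambda$ is invariant under all permutations, so it has either $n$ blocks or one. It has one exactly when $(n-1)/2\le\lambda^2(n^3-n)/3$, that is, when $\lambda\ge c_n/n$. The clusterpath has one block at $\lambda=1/n$, since $z_{ij}=X_i-X_j$ solves (8). So the constant of Theorem 4 cannot be lowered for any $n\ge 2$.

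### 4.2. Certifying clusters from the convex path

If $C$ is a block of both $\mathcal C_\lambda$ and $\mathcal C_{\lambda'}$ with $\lambda'\ge c_n\lambda$, Theorem 4 makes it a block of $\mathcal P_{\lambda'}$. The algorithm CLUSTERPATH-L2 of Hocking et al. (2011) multiplies $\lambda$ by $1.5>c_n$ at each step. Thus, with identity weights and exact solves, every cluster that appears in two consecutive steps belongs to a global optimum of the triple problem.

### 4.3. Stability of the exact tree

Points $i\ne j$ merge on the triplepath at height $\min_{C\ni i,j}\sigma_C(X)$, where

$$\sigma_C(X)=\max_Q\sqrt{B(Q)/T(Q)}$$

and $Q$ runs over partitions of $C$ with at least two blocks. Each $\sigma_C$ is a seminorm in $X$.

Suppose a perturbation $E$ has rows of norm at most $\epsilon$. For the data $E$, a set of size $M\ge2$ is cohesive at $2\epsilon/M$, using $z_{ij}=(E_i-E_j)/(2\epsilon)$. Lemma 6 gives $\sigma_C(E)\le2c_M\epsilon/M\le\epsilon$. So moving every point by at most $\epsilon$ changes every merge height by at most $\epsilon$.

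### 4.4. Hardness with a prescribed count

The penalized form in Theorem 3 is essential. For $r=2$ or $3$, minimizing $\sum_CW(C)$ subject to $\sum_C(|C|^r-|C|)\ge k^r-k$ is NP-hard.

Given a graph on $n$ vertices, let $X_i$ be the edge-incidence vector of vertex $i$, padded with private coordinates so that it has exactly $n$ ones. If $C$ spans $e(C)$ edges, then

$$W(C)=n(|C|-1)-2e(C)/|C|,$$

and the subtracted terms total less than $n$ over any partition. By strict convexity, the constraint forces $\sum_C(|C|-1)\ge k-1$, with equality only for one block of size $k$ together with singletons. The optimum therefore selects $k$ vertices spanning the most edges, which decides CLIQUE.

## 5. Conclusions

Counting unfused triples in place of pairs turns the problem behind the clusterpath into an exact formulation of hierarchical clustering. Its optima form a stable tree that is computable in polynomial time, and no exponent between 1 and 3 gives a tree on all data. The clusterpath finds this tree on the line and whenever its fusions are binary. Otherwise its merge heights are too small by a factor of less than $\sqrt{3/2}$.

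Our comparison concerns identity weights, and we do not know a combinatorial counterpart for Gaussian weights. An exact algorithm with a small exponent also remains to be found.

## References

Aloise, D., Deshpande, A., Hansen, P., and Popat, P. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75:245–248, 2009.

Arutyunova, A. and Röglin, H. The price of hierarchical clustering. arXiv:2205.01417, 2022.

Chiquet, J., Gutierrez, P., and Rigaill, G. Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.*, 26(1):205–216, 2017.

Dasgupta, S. and Long, P. M. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 70(4):555–569, 2005.

Dunlap, A. and Mourrat, J.-C. Sum-of-norms clustering does not separate nearby balls. *JMLR*, 25, 2024.

Eisner, M. J. and Severance, D. G. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 23(4):619–635, 1976.

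Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

Hocking, T. D., Joulin, A., Bach, F., and Vert, J.-P. Clusterpath: an algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

Jiang, T., Vavasis, S., and Zhai, C. W. Recovery of a mixture of Gaussians by sum-of-norms clustering. *JMLR*, 21, 2020. arXiv:1902.07137.

Kreitmeier, W. and Linder, T. High-resolution scalar quantization with Rényi entropy constraint. *IEEE Trans. Inf. Theory*, 57(10), 2011.

Lindsten, F., Ohlsson, H., and Ljung, L. Clustering using sum-of-norms regularization; with application to particle filter output computation. Technical Report LiTH-ISY-R-2993, Linköping University, 2011.

Nagano, K., Kawahara, Y., and Iwata, S. Minimum average cost clustering. In *Adv. NIPS*, 2010.

Narayanan, H. The principal lattice of partitions of a submodular function. *Linear Algebra Appl.*, 144:179–216, 1991.

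Nguyen, C. H. and Mamitsuka, H. On convex clustering solutions. arXiv:2105.08348, 2021.

Obozinski, G. and Bach, F. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

Pelckmans, K., De Brabanter, J., Suykens, J. A. K., and De Moor, B. Convex clustering shrinkage. In *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.

Radchenko, P. and Mukherjee, G. Convex clustering via $\ell_1$ fusion penalization. *J. R. Statist. Soc. B*, 79(5):1527–1546, 2017.

Tan, K. M. and Witten, D. Statistical properties of convex clustering. *Electron. J. Statist.*, 9(2):2324–2347, 2015.
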